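# Accuracy Limits of Discretized Time-Domain Decomposition for Mixed-Integer Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-domain decomposition of Hante, Krug, and Schmidt converges for mixed-integer linear-quadratic problems if its subproblems are solved over measurable controls. In computations, each subproblem is instead solved on a grid with $N$ cells. For finite control sets and bounded data and solutions, we prove that the worst-case accuracy of this discretized method has the exact order $N^{-1/2}$, however many subintervals are used. The lower bound for an arbitrary number of subintervals uses $N$ states and a decomposition with halved end intervals. For two subintervals and large $N$, we attain the same order with eight states and two binary controls, using problems that depend on $N$ and on the parameters of the method. For problems of this size, an undecomposed grid with $N$ cells admits the error $O(1/N)$.

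## 1. Problem Statement and Discretized Iteration

We study the problem

$$
\begin{aligned}
\min\quad & J(x,u)=\varphi_0(x(0))+\varphi_{\rm f}(x(1))+\int_0^1L(u)\,\mathrm dt\\
\text{s.t.}\quad&\dot x=Ax+Bu+c,\quad u(t)\in U\quad\text{a.e. in }(0,1),\\
&R_0x(0)=c_0,\quad R_{\rm f}x(1)=c_{\rm f},
\end{aligned}\tag{1}
$$

with states in $\mathbb R^n$ and a finite set $U\subset\mathbb R^m$. The endpoint costs are $\varphi_i(x)=\frac12x^\top Q_ix+q_i^\top x$ with symmetric positive semi-definite $Q_i$. Let $H(\lambda,u)=\langle\lambda,Bu\rangle-L(u)$. Like Hante, Krug, and Schmidt [5], we assume that the optimality system is solvable. This means that there are a feasible pair $(x^*,u^*)$ and an adjoint $\lambda^*$ such that $u^*(t)$ maximizes $H(\lambda^*(t),\cdot)$ a.e. and

$$
\dot\lambda^*=-A^\top\lambda^*,\quad
\lambda^*(0)-\nabla\varphi_0(x^*(0))\in\operatorname{ran}R_0^\top,\quad
\lambda^*(1)+\nabla\varphi_{\rm f}(x^*(1))\in\operatorname{ran}R_{\rm f}^\top.\tag{2}
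$$

We call the problem *$M$-bounded* if $\|A\|$, $\operatorname{diam}(BU)$, $\|Q_{\rm f}\|$, $\|q_{\rm f}\|$, $\|x^*\|_\infty$, and $\|\lambda^*\|_\infty$ are at most $M$.

The method of [5] uses parameters $\gamma>0$ and $\varepsilon\in(0,1)$, and we write $\alpha=1-\varepsilon$. Let $0=t_0<\dots<t_{K+1}=1$ with $K\ge1$ and $t_{k+1}-t_k\le1/K$. Given transmission data $\phi_k^\pm$, the $k$th subproblem is (1) restricted to $[t_k,t_{k+1}]$, except at interior endpoints. There, the state is free and incurs the cost

$$
\tfrac1{2\gamma}\|x_k(t_k)-\phi_k^-\|^2\quad(k>0),\qquad
\tfrac1{2\gamma}\|x_k(t_{k+1})-\phi_k^+\|^2\quad(k<K).
$$

After all subproblems have been solved, one sets

$$
\gamma\lambda_k(t_k)=x_k(t_k)-\phi_k^-,\qquad\gamma\lambda_k(t_{k+1})=\phi_k^+-x_k(t_{k+1})\tag{3}
$$

and simultaneously updates

$$
\begin{aligned}
\phi_k^+&\leftarrow\varepsilon\phi_k^++\alpha\big(2x_{k+1}(t_{k+1})-\phi_{k+1}^-\big),\\
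\phi_{k+1}^-&\leftarrow\varepsilon\phi_{k+1}^-+\alpha\big(2x_k(t_{k+1})-\phi_k^+\big).
\end{aligned}\tag{4}
$$

The *discretized method*, used in [5, Section 5], restricts the control to be constant on each of $N$ equal cells of every subinterval. We assume that the subproblems are solved to global optimality and that the dynamics are integrated exactly. All our examples have $A=0$, in which case the Runge–Kutta scheme of [5] is exact. Unless stated otherwise, the initial transmission data are zero, as in [5].

We measure the error in iteration $\ell=0,1,\dots$ in two ways. The interface error $E_\ell$ is given by

$$
E_\ell^2=K\sum_{k=1}^K\Big(\|x^\ell_{k-1}(t_k)-x^\ell_k(t_k)\|^2+\gamma^2\|\lambda^\ell_{k-1}(t_k)-\lambda^\ell_k(t_k)\|^2\Big).
$$

With this scaling, $E_\ell$ bounds the sum of the state jumps. Further, let $\hat x^\ell$ be the state generated from $x_0^\ell(0)$ by the concatenated control $u^\ell$. The infeasibility $D_\ell$ is the distance of $\hat x^\ell(1)$ from $\{x:R_{\rm f}x=c_{\rm f}\}$.

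For measurable controls, $E_\ell\to0$ by [5, Theorem 2], which builds on the energy method of [6]. The computational appeal is that the mesh size $1/(KN)$ can be reduced by increasing $K$ while the subproblems stay small. However, that theorem does not cover the discretized method. Splitting methods with integer variables are commonly used as heuristics [12], and the Douglas–Rachford method is known to cycle for a hyperplane and a two-point set [1]. Limit cycles caused by rounding are also classic in digital filters [4]. Residual estimates for exact and inexact averaged iterations are given in [2, 3]. We are not aware of earlier sharp bounds on the accuracy that the discretized method can reach.

Our contribution is to determine this accuracy.

- For $M$-bounded problems, the method reaches the error $O(N^{-1/2})$, uniformly in $K$ and $n$ (Theorem 1).
- For every $K$, this order is attained with $n=N$ on a decomposition with halved end intervals (Theorem 2). Hence, adding subintervals does not improve the worst case.
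- For $K=1$, all $\gamma$ and $\varepsilon$, and large $N$, it is attained by a problem with $n=8$ and $|U|=4$ (Theorem 3).

For comparison, if $|U|$ and $L$ are bounded, sum-up rounding [11] turns $u^*$ into a control on a single grid of $N$ cells with state and cost errors $O(1/N)$. Thus, in the worst case, decomposition squares the number of cells per problem that is needed for a given accuracy.

Sections 2–4 prove these three results in turn, and Section 5 concludes.

## 2. An Upper Bound

In this section, $C$ denotes constants that depend only on $M$, $\gamma$, and $\varepsilon$. We begin with an approximate maximum principle; see [9] for results of this type.

**Lemma 1.** *The values (3) extend to a solution of $\dot\lambda_k=-A^\top\lambda_k$. The pairs $(x_0,\lambda_0)$ and $(x_K,\lambda_K)$ satisfy the respective endpoint conditions in (2). For all $v\in U$, a.e. in $(t_k,t_{k+1})$,*

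$$
H(\lambda_k,v)-H(\lambda_k,u_k)\le\frac{C(1+\|\lambda_k\|_\infty)}{KN}.
$$

*Proof.* The first two claims are the optimality conditions with respect to the state for fixed $u_k$.

Now replace $u_k$ by $v$ on one cell $I$. Keep $x_k(t_k)$ fixed if $k<K$, and keep $x_K(1)$ fixed otherwise. The other endpoint moves by a vector $d$ with $\|d\|\le C|I|$. By (3) and the adjoint equation, the objective changes by

$$
-\int_I\big(H(\lambda_k,v)-H(\lambda_k,u_k)\big)\,\mathrm dt+\frac{\|d\|^2}{2\gamma}\ge0.
$$

Hence, the mean of the integrand is at most $C|I|$. Its oscillation on $I$ is at most $C|I|\|\lambda_k\|_\infty$, and $|I|\le1/(KN)$. □

**Theorem 1.** *For every $M$-bounded problem, at least half of the iterations $\ell<K^2N$ satisfy*

$$
E_\ell+D_\ell+|J(\hat x^\ell,u^\ell)-J(x^*,u^*)|\le CN^{-1/2}.
$$

*Proof.* We adapt the energy identities of [5, Section 4]. A tilde denotes the difference from $(x^*,u^*,\lambda^*)$. Let $X^\ell$ collect the errors $(\tilde x_k+\gamma\tilde\lambda_k)(t_{k+1})$ and $(\tilde x_k-\gamma\tilde\lambda_k)(t_k)$ of the transmission data. Let $X_k^\ell$ be the part belonging to subproblem $k$. The state and adjoint equations give

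$$
\big[\langle\tilde x_k,\tilde\lambda_k\rangle\big]_{t_k}^{t_{k+1}}=\int_{t_k}^{t_{k+1}}\langle\tilde\lambda_k,B\tilde u_k\rangle\,\mathrm dt.\tag{5}
$$

The product $\langle\tilde x,\tilde\lambda\rangle$ equals $\tilde x^\top Q_0\tilde x$ at $t=0$ and $-\tilde x^\top Q_{\rm f}\tilde x$ at $t=1$.

Let $m_k$ be the Euclidean norm of the interface values of $\tilde\lambda_k$, so that $\|\tilde\lambda_k\|_\infty\le Cm_k$. Inserting (3) into (5) gives $\gamma m_k^2\le m_k\|X_k^\ell\|+Cm_k$. Therefore, $\|\lambda_k\|_\infty\le C(1+\|X_k^\ell\|)$.

Set $G=H(\lambda^*,u^*)-H(\lambda^*,u^\ell)\ge0$. Lemma 1 yields

$$
\langle\tilde\lambda_k,B\tilde u_k\rangle=G-\big(H(\lambda_k,u^*)-H(\lambda_k,u_k)\big)\ge G-\frac{C(1+\|X_k^\ell\|)}{KN}.
$$

Define

$$
y_\ell=1+\frac{\|X^\ell\|^2}K,\qquad F_\ell=\int_0^1G\,\mathrm dt+\tilde x(0)^\top Q_0\tilde x(0)+\tilde x(1)^\top Q_{\rm f}\tilde x(1).
$$

Write (4) as $X^{\ell+1}=\varepsilon X^\ell+\alpha Y^\ell$. Expanding the squares and summing (5) over $k$, we obtain

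$$
\|X^\ell\|^2-\|Y^\ell\|^2\ge4\gamma F_\ell-\frac{Cy_\ell}{KN},\qquad\|X^\ell-Y^\ell\|^2=\frac{2E_\ell^2}K.
$$

Since $\|\varepsilon X+\alpha Y\|^2=\varepsilon\|X\|^2+\alpha\|Y\|^2-\varepsilon\alpha\|X-Y\|^2$, it follows that

$$
y_{\ell+1}\le\Big(1+\frac C{K^2N}\Big)y_\ell-\frac{2\varepsilon\alpha E_\ell^2+4\gamma\alpha KF_\ell}{K^2}.
$$

We have $y_0\le C$, and thus $y_\ell\le C$ for $\ell\le K^2N$. By summation, the mean of $E_\ell^2+F_\ell$ over $\ell<K^2N$ is at most $C/N$.

Finally, $z=\hat x^\ell(1)-x_K^\ell(1)$ satisfies $D_\ell\le\|z\|\le e^ME_\ell$. With $w=\hat x^\ell-x^*$, integration by parts and (2) give

$$
\begin{aligned}
J(\hat x^\ell,u^\ell)-J(x^*,u^*)={}&\int_0^1G\,\mathrm dt+\tfrac12w(0)^\top Q_0w(0)+\tfrac12w(1)^\top Q_{\rm f}w(1)\\
&+\langle\lambda^*(1)+\nabla\varphi_{\rm f}(x^*(1)),z\rangle.
\end{aligned}
$$

The absolute value of this expression is at most $F_\ell+CE_\ell+CE_\ell^2$. Markov's inequality completes the proof. □

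## 3. Synchronization of the Subproblems

One might expect the rounding errors of different subintervals to cancel. We show that they can add up in every iteration. Let $\mathbf e_i$ be the unit vectors and $\mathbf 1$ their sum. For $0<\bar c\le1/n$, consider the problem with zero costs and the constraints

$$
\dot x=u-\bar c\,\mathbf 1,\qquad u\in\{0,\mathbf e_1,\dots,\mathbf e_n\},\qquad x(0)=x(1)=0.\tag{6}
$$

It is $2$-bounded with $\lambda^*=0$.

To exclude ties, call $\theta\in\mathbb R$ *regular* if $(1+2\alpha\ell)\theta-2\alpha i\notin\frac12+\mathbb Z$ for all integers $\ell\ge0$ and $i$. All but countably many numbers are regular. For $\varepsilon=1/2$, all integer multiples of $1/3$ are regular.

**Theorem 2.** *Let $K,N\ge1$ and $t_k=(k-\frac12)/K$ for $k=1,\dots,K$. Let $\theta=N\bar c$ be regular. Suppose that $n=1$, or that $n=N$ and $\theta\le1/2$. Then all iterates for (6) satisfy*

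$$
E_\ell=D_\ell\ge\frac{\sqrt n}N\operatorname{dist}(\theta,\mathbb Z).
$$

*In particular, $n=N$ and a regular $\theta\in[\frac13,\frac12]$ give $E_\ell=D_\ell\ge1/(3\sqrt N)$ for all $\ell$.*

*Proof.* We show by induction that $\phi_k^\pm=\pm w_\ell/2$ for all $k$, where

$$
w_\ell=\frac{p_\ell-\theta}{KN}\mathbf 1,\qquad p_0=\theta,\qquad p_{\ell+1}=p_\ell-2\alpha(i_\ell-\theta).
$$

Here, $i_\ell$ is the integer in $[0,N]$ closest to $p_\ell$. It is unique by regularity.

The possible state increments on an inner subinterval are

$$
z=\frac{y-\theta\mathbf 1}{KN},\qquad y\in\mathbb Z^n_{\ge0},\quad\textstyle\sum_jy_j\le N.
$$

On the two end intervals, they are $z/2$. For given $z$, the optimal interface states are $-z/2$ on the left and $z/2$ on the right. Each subproblem therefore minimizes a positive multiple of $\|z-w_\ell\|^2$, that is, of $\|y-p_\ell\mathbf 1\|^2$.

The unique minimizer is $y=i_\ell\mathbf 1$. This is clear for $n=1$. For $n=N$ and $\theta\le1/2$, the recursion preserves $p_\ell<3/2$. Hence, $i_\ell\le1$, and the componentwise minimizer is admissible.

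Now (4) gives $w_{\ell+1}=w_\ell-2\alpha z$, which completes the induction. At every interface, the state jumps by $z$ and the adjoint is continuous. Since $\hat x^\ell(1)=Kz$, we obtain $E_\ell=D_\ell=K\|z\|=\sqrt n\,|i_\ell-\theta|/N$. □

**Remark 1.** For $\varepsilon=1/2$, the fixed scalar problem $\dot x=u-\frac13$ has $D_\ell\ge1/(3N)$ for all $K$, all $\ell$, and all $N$ not divisible by $3$. The scalar recursion is then the three-cycle of [1, Example 5.3]. The simplex used for $n=N$ is the standard example for the approximate Carathéodory theorem; see, e.g., [8]. The point of Theorem 2 is that the decomposition reproduces these errors on all subintervals at once.

**Remark 2.** If all subintervals break ties between increments alike, the unrelaxed update preserves the linear space of data $\phi_k^\pm=\pm w/2$, $w\in\mathbb R^n$, for every $\gamma$. The bound on $D_\ell$ then holds for every scheme that starts from zero and forms linear combinations of earlier data and their updates. This includes variable parameters as well as Halpern and Anderson acceleration.

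Synchronization also occurs without terminal constraints or exact symmetry, and on the equidistant decompositions used in [5].

**Proposition 1.** *Consider $\min x(1)^2$ subject to $\dot x=u\in\{-1,1\}$ and $x(0)=0$. Let $N$ be odd, let the decomposition be equidistant, and let $K$ be sufficiently large in terms of $\gamma$ and $\varepsilon$. Then there is a nonempty open set of initial transmission data for which $|\hat x^\ell(1)|=1/N$ for all $\ell$.*

*Proof.* Let $h=1/((K+1)N)$. The increment $z_k$ is the attainable odd multiple of $h$ closest to a target. This target is $\phi_0^+$ for $k=0$, $\phi_k^+-\phi_k^-$ for $0<k<K$, and $-\phi_K^-$ for $k=K$.

In (4), an inner subproblem passes on $\phi_k^-+z_k$ to the right and $\phi_k^+-z_k$ to the left. The first one passes on $2z_0-\phi_0^+$. The last one passes on $r\phi_K^--(1-r)z_K$, where $r=(1-2\gamma)/(1+2\gamma)$.

Set $\tau=\alpha/(1+\varepsilon)<\alpha$. The ansatz $z_k=(-1)^\ell h$, $\phi_k^\pm=\pm(-1)^\ell hP_k^\pm$ satisfies (4) if, for $0<k<K$,

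$$
\begin{aligned}
P_1^-&=\tau(2-P_0^+),&P_{k+1}^-&=\tau(1-P_k^-),\\
P_{K-1}^+&=\tau(1-r+rP_K^-),&P_{k-1}^+&=\tau(1-P_k^+).
\end{aligned}
$$

The right-hand side is a contraction in the maximum norm. Its fixed point has the form

$$
P_k^-=\tfrac\alpha2+(-\tau)^{k-1}d^-,\qquad P_k^+=\tfrac\alpha2+(-\tau)^{K-1-k}d^+.
$$

As $K\to\infty$, we have $d^-\to\tau$ and $d^+\to(\tau-r)\alpha/2$. Both limits have modulus less than $\alpha$. For large $K$, the numbers $P_0^+$, $P_K^-$, and $P_k^-+P_k^+$ therefore lie in $(0,2)$. Thus, the assumed increments are strictly optimal.

For fixed increments, (4) is non-expansive in the maximum norm. Sufficiently close initial data hence produce the same increments forever, and $|\hat x^\ell(1)|=(K+1)h=1/N$. □

The same grid contains a control with $|x(1)|\le h$, so the method loses at least the factor $K+1$ here.

## 4. A Sustained Oscillation in Fixed Dimension

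In fixed dimension, a single rounding error has size $O(1/N)$. We now amplify these errors by a factor of order $\sqrt N$. Nearly parallel endpoint constraints make the iteration rotate slowly, as in the subspace examples of [3]. We arrange that the rounded solutions lag behind this rotation. The lag supplies energy and prevents the rotation from decaying.

Throughout this section, $\varepsilon$ is fixed, and the constants in $O(\cdot)$ depend only on $\varepsilon$.

### 4.1. A Rounding Recursion with Lag

For an integer $j\ge2$, set

$$
\eta=j^{-3},\qquad\sigma=\frac{2\alpha\eta}{1+\eta},\qquad\kappa=\varepsilon+\alpha\eta.
$$

We consider real sequences $e_\ell,v_\ell,\bar s_\ell,d_\ell$ and integers $s_\ell$ that satisfy, with $a_\ell=v_{\ell+1}-v_\ell$,

$$
\begin{gathered}
e_{\ell+1}=\kappa e_\ell+w_\ell-s_\ell,\qquad w_\ell:=(1-\eta)v_\ell+\eta\bar s_\ell+d_\ell,\\
\bar s_{\ell+1}=(1-\sigma)\bar s_\ell+\sigma s_\ell+a_\ell-\sigma d_\ell,\\
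|e_\ell|\le\tfrac12,\qquad|\bar s_\ell-v_\ell|\le\tfrac12,\qquad|d_\ell|\le\eta\sigma.
\end{gathered}\tag{7}
$$

One may think of $v_\ell$ as a requested velocity, of $s_\ell$ as the integer step taken, and of $\bar s_\ell$ as its running mean.

**Lemma 2.** *There are $j\ge2$ and $b,a_*,C>0$, depending only on $\varepsilon$, with the following property. Suppose that (7) holds and that $I$ is a finite index interval on which $|a_\ell|\le a_*$ and $a_\ell$ does not change sign. Then*

$$
\sum_{\ell\in I}(v_\ell-s_\ell)a_\ell\ge\frac b2\sum_{\ell\in I}|a_\ell|-2\sum_{\ell\in I}|a_{\ell+1}-a_\ell|-C.
$$

*Proof.* System (7) is invariant under negating all sequences, so we assume $a_\ell\ge0$ on $I$.

*Step 1: Rotation numbers.* Let

$$
f_w(p)=\kappa p+(1-\kappa)\lfloor p+\tfrac12\rfloor+w.
$$

This map is increasing and commutes with integer translations. Such a map, continuous or not, has a rotation number $\rho(w)=\lim_if_w^i(p)/i$ that is independent of $p$ [10]. The function $f_w^i(p)-p$ has oscillation at most $1$, and $i\rho(w)$ lies between its infimum and supremum. Hence,

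$$
|f_w^i(p)-p-i\rho(w)|\le1.\tag{8}
$$

The function $\rho$ is nondecreasing, and $\rho(w+1)=\rho(w)+1$. The same holds for $W(r)=\sup\{w:\rho(w)\le r\}$.

The maps $f_w$ are the contracted rotations studied, e.g., in [7]. We derive the two properties that we need. First, $p+p'<0$ implies $f_w(p)+f_{-w}(p')<0$, so that $\rho(w)+\rho(-w)\le0$. If $w>W(r)$, then $\rho(-w)<-r$ and thus $W(-r)\ge-w$. It follows that $W(r)+W(-r)\ge0$ and

$$
\int_0^1(W(r)-r)\,\mathrm dr\ge0.\tag{9}
$$

Second, $f_w$ has a fixed point for $0\le w<(1-\kappa)/2$, so that $W(0)\ge(1-\kappa)/2$. For $w=(1-\kappa)/2+\kappa^j$, induction gives $f_w^i(-\frac12)\ge\frac12-\kappa^i+\kappa^j$ for $i\ge1$. Taking $i=j$ shows $\rho(w)\ge1/j$. Therefore,

$$
W(r)\le W(0)+\kappa^j\qquad\text{for }0\le r<1/j.\tag{10}
$$

*Step 2: Choice of the constants.* Define

$$
V(r)=\frac{W(r)-\eta r-5\eta\sigma}{1-\eta},\qquad\bar V(r)=\sup_{r'\le r}V(r'),\qquad b=\int_0^1(\bar V(r)-r)\,\mathrm dr.
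$$

We have $\bar V\ge V$ everywhere and $\bar V\ge V(0)$ on $[0,1/j)$. By (9) and (10),

$$
(1-\eta)b\ge\int_0^{1/j}(\eta r-\kappa^j)\,\mathrm dr-5\eta\sigma\ge\tfrac12j^{-5}-\Big(\frac{1+\varepsilon}2\Big)^j-10j^{-6}.
$$

Fix $j$ so large that the right-hand side is positive, and set $a_*=\min\{\sigma^2,(b/8)^2\}$.

Let $\Phi(v)=\inf\{r:V(r)>v\}$. This is the generalized inverse of $\bar V$. It is nondecreasing, and $v-\Phi(v)$ is bounded and $1$-periodic. Computing the signed area per period between the graph and the diagonal in both coordinate directions gives

$$
\int_0^1(v-\Phi(v))\,\mathrm dv=b.\tag{11}
$$

*Step 3: A bound on the steps.* Let $\ell_0=\min I$ and $\ell_1\in I$. Suppose that $r\ge\bar s_{\ell_0}$ and $V(r)>v_{\ell_1}$. We claim that

$$
\sum_{i\in I'}(s_i-r)\le2\qquad\text{for all index intervals }I'\subseteq[\ell_0,\ell_1].\tag{12}
$$

Choose integers $z_i$ with $z_{i+1}-z_i=s_i$, and set $p_i=z_i+e_i$. Then (7) gives $p_{i+1}\le f_{w_i}(p_i)$.

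Assume inductively that $w_i<W(r)$ for $\ell_0\le i<\ell$. Comparison with the largest of these $w_i$, together with (8) and $|e_i|\le\frac12$, proves (12) for $I'\subseteq[\ell_0,\ell-1]$. If $\ell\le\ell_1$, we solve the recursion for $\bar s_\ell$ and sum by parts to obtain

$$
\bar s_\ell-r\le\sigma\sum_{i=\ell_0}^{\ell-1}(1-\sigma)^{\ell-1-i}(s_i-r)+\frac{a_*}\sigma+\eta\sigma\le4\sigma.
$$

Hence, $w_\ell\le(1-\eta)v_{\ell_1}+\eta r+5\eta\sigma<W(r)$. This completes the induction.

There is a constant $C_0$ such that $v_{\ell_1}\ge v_{\ell_0}+C_0$ implies $\Phi(v_{\ell_1})\ge\bar s_{\ell_0}$. In that case, taking the infimum over $r$ proves (12) with $r=\Phi(v_{\ell_1})$.

*Step 4: Summation.* By (7), $|v_\ell-s_\ell|\le2$. The indices with $v_\ell<v_{\ell_0}+C_0$ therefore contribute $O(1)$ to the sum in the claim.

Let $h=\sqrt{a_*}$ and $T=\sum_Ia_\ell$. Group the remaining indices according to $\lfloor v_\ell/h\rfloor$. This gives at most $T/h+2$ intervals. On a group with last index $\ell_1$, apply (12) to each component of the level set $\{i:a_i>t\}$ and integrate over $t>0$. With sums taken over the group, we obtain

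$$
\sum_i\big(s_i-\Phi(v_{\ell_1})\big)a_i\le2a_*+2\sum_i|a_{i+1}-a_i|.
$$

For $i$ in the group and $v\in[v_i,v_{i+1}]$, we also have $v_i-\Phi(v_{\ell_1})\ge v-h-\Phi(v+h)$. Integrating this inequality, adding over all groups, and using (11) gives

$$
\sum_I(v_\ell-s_\ell)a_\ell\ge(b-4h)T-2\sum_I|a_{\ell+1}-a_\ell|-O(1).
$$

Since $4h\le b/2$, the claim follows. □

### 4.2. The Control Problem

We keep the constants of Lemma 2 and set

$$
\beta=(1-\eta)\sigma,\qquad\chi=\frac\beta{2\alpha}\in(0,1),\qquad\zeta=\frac{\varepsilon\eta\sigma}3,\qquad
\nu=\Big(\sqrt{\tfrac12-\zeta},\,0,\,\tfrac1{\sqrt{2\chi}},\,\sqrt\zeta\Big).
$$

Note that $\nu_1^2+\chi\nu_3^2+\nu_4^2=1$. For large $N$, define $\delta$ and a small angle $\vartheta>0$ by

$$
\delta=\frac2{\sqrt{\varepsilon N}}=2\alpha\sin\frac\vartheta2.
$$

We identify $\mathbb R^4$ with $\mathbb C\times\mathbb R^2$. Consider the orthogonal involution $S(w,x_3,x_4)=(e^{\mathrm i\vartheta}\bar w,-x_3,-x_4)$ and the plane $\mathcal V=\{x:x_2=0,\ \langle\nu,x\rangle=0\}$. Our problem is

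$$
\begin{aligned}
\min\quad&\frac{\chi^{-1}-1}{2\gamma}\big(x_3(0)^2+x_3(1)^2\big)\\
\text{s.t.}\quad&\dot x=u\,\mathbf e_4/\nu_4,\quad u\in\{-1,1\},\quad x(0)\in\mathcal V,\quad x(1)\in S\mathcal V.
\end{aligned}\tag{13}
$$

Its optimality system is solved by $x^*(0)=0$, $\lambda^*=0$, and $u^*(t)=\operatorname{sign}(\frac12-t)$.

Let $K=1$ and $t_1=1/2$, and consider data $\phi_0^+=\phi$, $\phi_1^-=S\phi$. Under the substitution $x(t)\mapsto Sx(1-t)$, the second subproblem becomes the first. In terms of $y=x_0(1/2)$, the first subproblem minimizes $(\chi^{-1}-1)y_3^2+\|y-\phi\|^2$ subject to

$$
y_2=0,\qquad z:=N\langle\nu,y\rangle\in\{-N/2,-N/2+1,\dots,N/2\}.
$$

With $\phi=(\phi_1,\dots,\phi_4)$, introduce the coordinates

$$
\omega=N\nu_1(\phi_1+\mathrm i\phi_2),\qquad\xi=N\chi\nu_3\phi_3,\qquad\xi'=N\nu_4\phi_4,
$$

and put $p=\operatorname{Re}\omega+\xi+\xi'$ and $e=p-z$. For fixed $z$, the minimizer is

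$$
y_1=\phi_1-\nu_1e/N,\qquad y_3=\chi(\phi_3-\nu_3e/N),\qquad y_4=\phi_4-\nu_4e/N.
$$

Its cost is $e^2/N^2$ plus a term independent of $z$. Thus, $z$ is an admissible value closest to $p$.

If this value is unique, (4) preserves the form of the data and replaces $\phi$ by $\varepsilon\phi+\alpha S(2y-\phi)$. With $\mu=\varepsilon+\alpha e^{\mathrm i\vartheta}$ and $g=\alpha(1-2\zeta)$, this update reads

$$
\begin{aligned}
\omega_{\ell+1}&=\mu\omega_\ell-ge^{\mathrm i\vartheta}e_\ell,\\
\xi_{\ell+1}&=(1-\beta)\xi_\ell+\tfrac\beta2e_\ell,\\
\xi'_{\ell+1}&=(\varepsilon-\alpha)\xi'_\ell+2\alpha\zeta e_\ell.
\end{aligned}\tag{14}
$$

We will use the identities

$$
\mu-1=\mathrm i\delta e^{\mathrm i\vartheta/2},\qquad|\mu|^2=1-\frac\varepsilon\alpha\delta^2.\tag{15}
$$

**Lemma 3.** *For large $N$, the set*

$$
\Omega=\{(\omega,\xi,\xi'):\ |\omega|\le N/4,\ |\xi|\le1/4,\ |\xi'|\le\zeta/(2\varepsilon)\}
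$$

*is invariant under (14). For almost every starting point in $\Omega$, all $z_\ell$ are unique. Along each orbit in $\Omega$, System (7) holds with $v_\ell=\operatorname{Re}((\mu-1)\omega_\ell)$, $s_\ell=z_{\ell+1}-z_\ell$, and suitable $\bar s_\ell$, $d_\ell$.*

*Proof.* On $\Omega$, we have $|p|\le N/2$ and hence $|e|\le1/2$. Invariance follows from (14), from $1-|\mu|\ge\varepsilon\delta^2/2=2/N$, and from $1-|\varepsilon-\alpha|\ge2\varepsilon\alpha$.

For prescribed $z_0,\dots,z_{\ell-1}$, the number $p_\ell$ is an affine function of the starting point. We show that it is not constant. Let $\mathcal M$ be the real $4\times4$ matrix of (14) with $e$ replaced by $p$. If $p_\ell$ were constant, every orbit of $\mathcal M$ would have $p=0$ from step $\ell$ on. Its state at that step would satisfy

$$
\operatorname{Re}(\mu^i\omega)+(1-\beta)^i\xi+(\varepsilon-\alpha)^i\xi'=0\qquad\text{for all }i\ge0.
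$$

The numbers $\mu$, $\bar\mu$, $1-\beta$, and $\varepsilon-\alpha$ are distinct, so this state would vanish. Thus, $\mathcal M$ would be nilpotent. However, its trace is at least $4-3\alpha-\beta/2-O(\delta^2)>0$. Consequently, ties occur only for starting points in countably many hyperplanes.

Next, (14) and $e=p-z$ give

$$
e_{\ell+1}=\big(\varepsilon+\tfrac\beta2\big)e_\ell-\beta\xi_\ell+v_\ell-s_\ell+d_\ell,\qquad d_\ell:=\xi'_{\ell+1}-\xi'_\ell+(\alpha-g\cos\vartheta)e_\ell.
$$

Here, $|d_\ell|\le2\zeta/\varepsilon+O(\delta^2)\le\eta\sigma$. Set $r_\ell=(\beta/\eta)\xi_\ell+\sigma e_\ell$ and $\bar s_\ell=v_\ell-r_\ell$. Then $|r_\ell|\le\beta/(4\eta)+\sigma/2=\alpha/2$.

The identity $\beta/2+\eta\sigma=\alpha\eta$ gives the first line of (7). The identities $\beta+\eta\sigma=\sigma$ and $\varepsilon+\beta/(2\eta)=1-\sigma$ give

$$
r_{\ell+1}=(1-\sigma)r_\ell+\sigma(v_\ell-s_\ell+d_\ell),
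$$

which is the second line. □

**Lemma 4.** *Let $\Lambda_0=\min\{a_*/2,\alpha b/2\}$. For large $N$, every orbit in $\Omega$ with $\delta^2|\omega_0|\ge\Lambda_0$ satisfies $\delta^2|\omega_\ell|\ge\Lambda_0/3$ for all $\ell$.*

*Proof.* On $\Omega$, we have $\delta^2|\omega|\le1/\varepsilon$. Hence, (14) and (15) imply

$$
\omega_{\ell+i}=e^{\mathrm i\delta i}\omega_\ell+O(i),\qquad a_\ell=-\delta^2\operatorname{Re}\omega_\ell+O(\delta).\tag{16}
$$

Consider a block of $P=\lceil2\pi/\delta\rceil$ iterations starting at $\ell$, and put $\Lambda=\delta^2|\omega_\ell|$. By (16), $\delta^2|\omega|=\Lambda+O(\delta)$ throughout the block. By induction over consecutive blocks, it therefore suffices to show that $|\omega_{\ell+P}|\ge|\omega_\ell|$ whenever $\Lambda\in[\Lambda_0/2,\Lambda_0]$.

In this case, $a_{\ell+i}=-\Lambda\cos(\delta i+\arg\omega_\ell)+O(\delta)$. With indices ranging over the block, we have

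$$
|a_i|\le a_*,\qquad\sum|a_i|=\frac{4\Lambda}\delta+O(1),\qquad\sum|a_{i+1}-a_i|=O(1).
$$

The cosine determines the sign of $a_i$ at all but $O(1)$ indices. The block thus splits into $O(1)$ intervals of constant sign, and Lemma 2 gives

$$
\sum(v_i-s_i)a_i\ge\frac{2b\Lambda}\delta-O(1).
$$

By (14), $v_i-s_i$ equals $g\cos\vartheta\,e_i$ plus the forward difference of the bounded sequence $e_i-\xi_i-\xi_i'$. Summation by parts yields

$$
g\cos\vartheta\sum e_ia_i\ge\frac{2b\Lambda}\delta-O(1).\tag{17}
$$

Finally, taking squared moduli in the first equation of (14) and using (15) and (16), we obtain

$$
\delta^2\big(|\omega_{i+1}|^2-|\omega_i|^2\big)\ge-\frac\varepsilon\alpha\Lambda^2+2g\cos\vartheta\,e_ia_i-O(\delta).
$$

We sum over the block and insert (17) to get

$$
\delta^2\big(|\omega_{\ell+P}|^2-|\omega_\ell|^2\big)\ge\frac\Lambda\delta\Big(4b-\frac{2\pi\Lambda}\alpha\Big)-O(1)\ge\frac{(4-\pi)b\Lambda_0}{2\delta}-O(1).
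$$

This is positive for large $N$. □

**Theorem 3.** *For all $\gamma>0$ and $\varepsilon\in(0,1)$, there are $M,c_*,N_0>0$ with the following property. For every $N\ge N_0$, there is an $M$-bounded problem with $n=8$, $A=0$, and $U=\{-1,1\}^2$ for which the discretized method with $K=1$, $t_1=1/2$, and zero initial data satisfies*

$$
\min\{E_\ell,D_\ell\}\ge c_*N^{-1/2}\qquad\text{for all }\ell\ge0.
$$

*This holds for every choice of subproblem minimizers, although the grid contains an exactly optimal control.*

*Proof.* By Lemmas 3 and 4, there is an orbit in $\Omega$ without ties such that $|\omega_\ell|\ge\varepsilon\Lambda_0N/12$ for all $\ell$. Let $P'=\lceil\pi/(2\delta)\rceil$. By (16), $\omega_{\ell+P'}=\mathrm i\omega_\ell+O(\sqrt N)$. Since $z_\ell=\operatorname{Re}\omega_\ell+O(1)$, it follows for large $N$ that

$$
\big(z_\ell^2+z_{\ell+P'}^2\big)^{1/2}\ge\frac{\varepsilon\Lambda_0N}{13}\qquad\text{for all }\ell.\tag{18}
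$$

The vector $\psi=\nu-\nu_1\cot(\vartheta/2)\,\mathbf e_2$ is orthogonal to $\mathcal V$ and satisfies $S\psi=-\psi$. It is therefore orthogonal to $S\mathcal V$ as well. Moreover, $\|\psi\|=O(\sqrt N)$ and $\langle\psi,\dot x\rangle=u$. The control has the integral $z_\ell/N$ on each half of the horizon. Consequently,

$$
\langle\psi,\hat x^\ell(1)\rangle=\big\langle\psi,x_0^\ell(\tfrac12)-x_1^\ell(\tfrac12)\big\rangle=\frac{2z_\ell}N.\tag{19}
$$

Now take the product of two independent copies of (13). Start the first at step $0$ of our orbit and the second at step $P'$. The subproblems separate, and (18) and (19) give the asserted bounds for these initial data.

It remains to move the initial data to zero. Translate the state by a vector $\bar x$ and add

$$
\langle\bar\lambda,x(0)\rangle-\langle\bar\lambda,x(1)\rangle+\int_0^1\langle\bar\lambda,Bu\rangle\,\mathrm dt
$$

to the objective. This term vanishes on all trajectories. Completing the squares in the subproblems shows that the iteration is unchanged up to the shifts $\bar x+\gamma\bar\lambda$ of $\phi_0^+$ and $\bar x-\gamma\bar\lambda$ of $\phi_1^-$. In particular, $E_\ell$ and $D_\ell$ are unchanged.

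Choose $\bar x$ and $\bar\lambda$ such that both initial data become zero. The data $\phi$ corresponding to points of $\Omega$ are bounded independently of $N$, and hence so are $\bar x$ and $\bar\lambda$. The new optimality system is solved by $(x^*+\bar x,u^*,\bar\lambda)$. Thus, the problem is $M$-bounded with $M$ independent of $N$. Finally, $u^*$ is constant on both halves of the horizon, so it is a grid control. □

## 5. Conclusion

The convergence theorem of [5] does not extend to the discretized method. Over $M$-bounded problems with $M\ge2$ and the decompositions of Section 1, the worst-case values of $\inf_\ell E_\ell$ and $\inf_\ell D_\ell$ lie between $\frac13N^{-1/2}$ and $CN^{-1/2}$ for every $K$. The guaranteed accuracy is therefore governed by the number of cells per subproblem rather than by the mesh size. For two subintervals, the exponent $1/2$ cannot be improved even in fixed dimension.

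The constants in Theorem 3 are far from optimized, and its problems have endpoint constraints that meet at an angle of order $N^{-1/2}$. We have not determined the sharp order for a single fixed problem, or for fixed dimension as $K\to\infty$. Our lower bounds also do not cover a global postprocessing step, such as rounding an average of the iterates.
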